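# A self-adaptive inertial Tseng method for monotone Lipschitz variational inequalities with the optimal residual rate at every level of asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alakoya, Jolaoso and Mewomo proved, without a rate, that a self-adaptive inertial Tseng method converges strongly to the viscosity solution of a solvable variational inequality with a monotone $L$-Lipschitz operator on a Hilbert space. Under the same assumptions on the problem, we construct a method made of inertial Tseng steps in nested loops. Its outer iterates converge strongly to the same solution, and after $N$ projections their residual is
$$O\Big(D\Big(\frac{L}{N^2}+\frac{\sqrt{L\delta}}{N}\Big)\Big).$$
Here $D$ is an initial distance and $\delta\in[0,L]$ measures the asymmetry of the operator. For $C^1$ operators, $\delta$ is at most the supremum of the norm of the skew part of the Jacobian. The method needs neither $L$ nor $\delta$, and no decomposition of the operator. The bound holds after a logarithmic start-up phase, with $L$ replaced by the initial guess for $L$ if that guess is larger. We also prove that, in high dimension, no deterministic or randomized method based on operator values can improve the bound by more than a constant factor, for any $\delta$.

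**Keywords:** Tseng's method, inertial acceleration, viscosity approximation, monotone variational inequality, oracle complexity

**MSC 2020:** 65K15, 47J25, 90C33, 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. Given a monotone $L$-Lipschitz operator $A:H\to H$, the variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Ax,z-x\rangle\ge0\qquad\text{for all } z\in C.\tag{1}$$
We write $VI(C,A)$ for the set of solutions. The accuracy of a point $y\in C$ is measured by the residual
$$\operatorname{res}(y)=\operatorname{dist}\big(0,\,Ay+N_C(y)\big),$$
which vanishes exactly on $VI(C,A)$.

Korpelevich's extragradient method [2] solves (1) with two projections per iteration, and Tseng's method [3] needs only one. Building on Moudafi's viscosity technique [4] and on [5,6], Alakoya, Jolaoso and Mewomo [1] studied the scheme
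$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\big(y_n+\lambda_n(Aw_n-Ay_n)\big),\\ \lambda_{n+1}=\min\big\{\lambda_n,\ \mu\|w_n-y_n\|/\|Aw_n-Ay_n\|\big\},\end{cases}\tag{2}$$
where $f$ is a contraction, $\mu\in(0,1)$, and
$$\beta_n\to0,\qquad \sum_n\beta_n=\infty,\qquad \alpha_n\|x_n-x_{n-1}\|=o(\beta_n).\tag{3}$$
Their main theorem [1, Theorem 3.7] states that, if (1) is solvable, $\{x_n\}$ converges strongly to the point $x^*=P_{VI(C,A)}f(x^*)$. The inertial term is meant to accelerate the method, but no rate is proved. Related schemes were later studied under weaker assumptions on $A$; see, for example, [7,8].

Rates have come from a different line of work. Let $N$ be the number of steps and $D$ the initial distance to a solution. Anchored methods attain the residual $O(LD/N)$, which is optimal over the whole monotone Lipschitz class [9–12]. There are versions with constraints [12], with backtracking in place of a known $L$ [11], and with strong convergence [13]; see also the recent papers [14,15]. If $A$ is known to be the gradient of a convex function, inertial methods attain the much smaller residual $O(LD/N^2)$ [16,17].

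The results we know between these two cases require additional structure.

* Chen, Lan and Ouyang [18] obtain a gap bound of order $L/N^2+L_B/N$ when $A=\nabla\varphi+B$, with $\varphi$ convex and $B$ monotone and $L_B$-Lipschitz. The two summands must be evaluated separately.
* Wang and Li [19] treat strongly convex–concave saddle problems with coupling constant $L_{xy}$. When both moduli equal $\sigma$, their complexity is of order $\sqrt{L/\sigma}+\sqrt{LL_{xy}}/\sigma$, up to logarithmic factors. Their method uses the two blocks of variables and the problem constants. This is the closest earlier result known to us.
* Acceleration based on the shape of the Jacobian spectrum is established in [20,21] for unconstrained problems, either for affine operators or locally.

This leaves a natural question. How much can inertia gain when $A$ is an arbitrary nonlinear monotone Lipschitz operator, available only through its values?

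We answer it in terms of one number $\delta\in[0,L]$, which measures the circulation of $A$ around triangles in $C$. Theorem 3.7 keeps the assumptions on the problem and the strong limit of [1, Theorem 3.7]. It adds the estimate
$$\operatorname{res}=O\Big(D\Big(\frac{L}{N^2}+\frac{\sqrt{L\delta}}{N}\Big)\Big),\tag{4}$$
valid after a logarithmic start-up phase when the initial guess for $L$ does not exceed $L$. The quantity $D$, defined in (16), also accounts for $f$.

The order in (4) is never worse than $LD/N$. It is smaller by the factor $1/N+\sqrt{\delta/L}$, and it becomes $LD/N^2$ for gradients. The algorithm is not told which case it faces. Theorem 4.2 shows that (4) is the optimal dimension-free bound for every $\delta$. Section 4 also shows that (2) cannot attain it under (3).

Our algorithm is more elaborate than (2): it has inner loops and discards some trial steps. It combines four known devices:

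* the relative error criterion of Solodov and Svaiter [22];
* Nesterov's acceleration, in the form given by Monteiro and Svaiter [23];
* recursive regularization [24,16];
* the anchored update and potential function of Lee and Kim [11].

The new ingredient is an analysis of the accelerated iteration without an objective function (Lemma 3.3). It gives a substitute for a Tseng step of length $h\lesssim1/\delta$ at a cost of $O(1+\sqrt{hL})$ ordinary steps. The success of this long step can be checked, which makes adaptation to $\delta$ possible.

## 2 Preliminaries

For a Lipschitz operator $F:H\to H$, put
$$\Phi_F(x,y)=\int_0^1\langle F(x+t(y-x)),\,y-x\rangle\,dt .$$
Note that $\Phi_F(y,x)=-\Phi_F(x,y)$.

**Definition 2.1.** The *asymmetry* $\delta(F)$ of $F$ on $C$ is the least constant $\delta\ge0$ such that
$$|\Phi_F(x,y)+\Phi_F(y,z)+\Phi_F(z,x)|\le\delta\,\|y-x\|\,\|z-x\|\qquad\text{for all }x,y,z\in C.\tag{5}$$

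**Lemma 2.2.** *The map $F\mapsto\delta(F)$ is a seminorm that vanishes on gradients. If $F$ is $L$-Lipschitz, then $\delta(F)\le L$. If $F$ is also $C^1$, then $\delta(F)\le\sup_{x\in C}\frac12\|F'(x)-F'(x)^*\|$.*

*Proof.* The sum in (5) is linear in $F$ and is zero for gradients. Put $a=y-x$, $b=z-x$ and
$$g_1(s,t)=\langle F(x+sa+tb),a\rangle,\qquad g_2(s,t)=\langle F(x+sa+tb),b\rangle.$$
By Green's formula for Lipschitz functions, the sum equals the integral of $\partial_sg_2-\partial_tg_1$ over the triangle $\{s,t\ge0,\ s+t\le1\}$, which has area $1/2$. The integrand is bounded by $2L\|a\|\|b\|$. In the $C^1$ case it equals $\langle(F'-F'^*)a,b\rangle$. □

Thus $\delta(\nabla\varphi+B)\le L_B$ whenever $B$ is $L_B$-Lipschitz. For the saddle operator $(\nabla_x\psi,-\nabla_y\psi)$ of a $C^2$ function $\psi$, the asymmetry is at most $\sup\|\nabla^2_{xy}\psi\|$.

**Lemma 2.3.** [25] *Let $F:H\to H$ be monotone and Lipschitz. Then $VI(C,F)$ is closed and convex, and it is the set of zeros of the monotone operator $F+N_C$. A point $p\in C$ belongs to it if and only if $\langle Fz,z-p\rangle\ge0$ for all $z\in C$. If $F$ is strongly monotone, then $VI(C,F)$ is a singleton.*

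The next lemma is the basic inequality of [22].

**Lemma 2.4.** *Suppose that $\|g+y-w\|\le\frac12\|y-w\|$. Then*
$$2\langle g,y-w\rangle+\|g\|^2\le-\tfrac34\|y-w\|^2,\tag{6}$$
*and for every $p\in H$,*
$$\|w-g-p\|^2\le\|w-p\|^2-\tfrac34\|y-w\|^2-2\langle g,y-p\rangle.\tag{7}$$
*If $\langle g,y-p\rangle\ge0$, then $\|g\|$ and $\|y-w\|$ are both at most $2\|w-p\|$.*

*Proof.* Squaring the hypothesis gives (6). Expanding $\|w-g-p\|^2$ and using (6) gives (7). If $\langle g,y-p\rangle\ge0$, then (7) yields $\|w-g-p\|\le\|w-p\|$ and $\frac34\|y-w\|^2\le\|w-p\|^2$. □

A *Tseng step* $(y,v)=\mathcal T(F,\lambda,w)$ is the computation
$$y=P_C(w-\lambda Fw),\qquad v=\frac{w-y}{\lambda}+Fy-Fw .$$
It uses one projection and two values of $F$, and it gives $v\in Fy+N_C(y)$. We call the step *regular* if $\lambda\|Fy-Fw\|\le\frac12\|y-w\|$. For a regular step, Lemma 2.4 applies with $g=\lambda v$.

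The last lemma is classical and is needed only in Section 4.

**Lemma 2.5 (Bernstein's lemma).** *Let $q$ be a complex polynomial of degree at most $n$ with $|q|\le1$ on $[0,L]$. If $\zeta\in\mathbb C$ and $|\zeta|+|\zeta-L|=L\cosh s$ with $s\ge0$, then $|q(\zeta)|\le\mathrm e^{ns}$.*

## 3 Main results

We use the assumptions of [1]:

**(A1)** $VI(C,A)\neq\emptyset$.

**(A2)** $A$ is monotone on $H$.

**(A3)** $A$ is $L$-Lipschitz on $H$ for some $L>0$.

Let $f:H\to H$ be a contraction with constant $k\in[0,1)$. Put
$$G=I-f,\qquad \kappa=1-k,\qquad \delta=\delta(A)\le L .$$
The operator $G$ is $\kappa$-strongly monotone and $2$-Lipschitz, and $\delta(G)\le1$. The unique fixed point $x^*$ of $P_{VI(C,A)}\circ f$ satisfies
$$\langle Gx^*,z-x^*\rangle\ge0\qquad\text{for all } z\in VI(C,A).\tag{8}$$
The letter $K$ denotes absolute constants, which may change from line to line.

The first algorithm is a subroutine. It tries to approximate the resolvent of $F+N_C$ at a point $u_0$.

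**Algorithm 3.1 (long step).**

**Step 0.** The input is a monotone Lipschitz operator $F$, a point $u_0\in H$ and an integer $J\ge0$. Set $\lambda=4^{-J}/8$.

**Step 1.** For $j=0,\dots,J$, put
$$F_jy=Fy+\sum_{s=0}^j4^s(y-u_s),\qquad m=2^{9+J-j},\qquad y^0=z^0=u_j .$$
For $i=0,\dots,m-1$, compute
$$\begin{cases}w^i=y^i+\frac{2}{i+2}(z^i-y^i),\\ (y^{i+1},v^{i+1})=\mathcal T(F_j,\lambda,w^i),\\ z^{i+1}=z^i-\frac{i+1}{2}\lambda v^{i+1},\end{cases}\tag{9}$$
and then set $u_{j+1}=y^m$.

**Step 2.** Compute $(y,v)=\mathcal T(F_J,\lambda,u_{J+1})$. Return $y$ and $g=v-\sum_{s=0}^J4^s(y-u_s)$.

A call takes at most $2^{J+10}$ Tseng steps, and its output always satisfies $g\in Fy+N_C(y)$.

In the main algorithm, $\ell$ is a running estimate of $L$ and $h$ is the length of the long step.

**Algorithm 3.2.**

**Step 0.** Choose $x_1\in H$ and $\ell_0>0$. Starting from $\ell=\ell_0$, double $\ell$ until the step $(y_0,v_0)=\mathcal T(A,\frac1{2\ell},x_1)$ is regular. Set $\tau_0=1/\ell$ and $n=1$.

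**Step 1.** Put $\tau_n=2^n\tau_0$ and define
$$B_nz=\tau_nAz+Gz+z-x_n .$$
Initialize $(y,\xi,t,h)=(x_n,0,0,1)$.

**Step 2.** While $t<4$, repeat the following. Put
$$\beta=\frac{h}{t+h},\qquad u=y-\beta(y-x_n+\xi),$$
and let $J\ge0$ be the least integer with $4^J\ge h(\tau_n\ell+3)$. Call Algorithm 3.1 with $F=hB_n-\beta\xi$, $u_0=u$ and this $J$. Denote its output by $(y',g)$.

* **(a)** If $\|g+y'-u\|\le\|y'-u\|$, replace $(y,\xi,t)$ by $(y',\ \xi+g/\beta,\ t+h)$.
* **(b)** If (a) fails and some Tseng step of this call, from a point $w$ to a point $\tilde y$, had $\|A\tilde y-Aw\|>\ell\|\tilde y-w\|$, double $\ell$.
* **(c)** Otherwise, halve $h$.

**Step 3.** Set
$$y_n=y,\qquad x_{n+1}=y_n-\frac{\xi}{t},\qquad v_n=\frac{x_n-x_{n+1}-Gy_n}{\tau_n}.$$
Increase $n$ by one and go to Step 1.

The algorithm uses none of $L$, $\delta$ and $k$. We first analyze the inertial iteration (9). A line integral starting at the solution takes the place of an objective function.

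**Lemma 3.3.** *Let $F$ be Lipschitz and $\sigma$-strongly monotone, and let $p$ be the zero of $F+N_C$. Perform $m\ge1$ steps of (9) with $F$ in place of $F_j$, starting from $y^0=z^0=u$. Put $S=\lambda m(m+1)/4$. If all the steps are regular, $\delta(F)\le\sigma/4$ and $\delta(F)^2S\le\sigma/16$, then*
$$\|y^m-p\|^2\le\frac{2}{\sigma S}\|u-p\|^2 .$$

*Proof.* Write $\eta=\delta(F)$ and $\varphi(y)=\Phi_F(p,y)$. Let $y,y'\in C$ and $v\in Fy+N_C(y)$. Integrating the strong monotonicity inequality along the segment gives
$$\langle Fy',y-y'\rangle+\tfrac\sigma2\|y-y'\|^2\le\Phi_F(y',y)\le\langle v,y-y'\rangle-\tfrac\sigma2\|y-y'\|^2 .$$
Taking $y'=p$, we obtain
$$\tfrac\sigma2\|y-p\|^2\le\varphi(y)\le\langle v,y-p\rangle-\tfrac\sigma2\|y-p\|^2 .\tag{10}$$
Applying (5) to the triangle $y,y',p$, we also obtain
$$\varphi(y)-\varphi(y')\le\langle v,y-y'\rangle+\eta\|y-y'\|\,\|y-p\| .\tag{11}$$

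Put $S_i=\lambda i(i+1)/4$ and
$$E_i=S_i\varphi(y^i)+\tfrac12\|z^i-p\|^2 .$$
Fix $i<m$, and abbreviate $y=y^{i+1}$, $v=v^{i+1}$, $w=w^i$ and
$$a=S_{i+1}-S_i=\frac{\lambda(i+1)}2,\qquad d=\frac{i+2}{2}(y-w),\qquad\rho=\|y-p\| .$$
Then $ad=S_{i+1}(y-w)$ and $S_{i+1}w=S_iy^i+az^i$. Hence
$$S_i(y-y^i)=a(d+z^i-y).\tag{12}$$

Multiply (11), with $y'=y^i$, by $S_i$, and add $a$ times the upper bound in (10). For $i=0$ the point $y^0$ need not lie in $C$, but then $S_0=0$. Using (12), we get
$$S_{i+1}\varphi(y)-S_i\varphi(y^i)\le a\langle v,d+z^i-p\rangle+a\Big[\eta\rho\big(\|d\|+\|z^i-p\|+\rho\big)-\tfrac\sigma2\rho^2\Big].$$
Since $\eta\le\sigma/4$, maximization over $\rho$ shows that the bracket is at most
$$\frac{\eta^2}{\sigma}\big(\|d\|+\|z^i-p\|\big)^2\le\frac{2\eta^2}{\sigma}\big(\|d\|^2+\|z^i-p\|^2\big).$$
Because $z^{i+1}=z^i-av$, it follows that
$$E_{i+1}-E_i\le S_{i+1}\langle v,y-w\rangle+\frac{a^2}{2}\|v\|^2+\frac{2a\eta^2}{\sigma}\big(\|d\|^2+\|z^i-p\|^2\big).$$

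We have $a^2\le\lambda S_{i+1}$. By (6), the first two terms on the right therefore sum to at most
$$-\frac{3S_{i+1}}{8\lambda}\|y-w\|^2=-\frac38\cdot\frac{i+1}{i+2}\|d\|^2\le-\frac3{16}\|d\|^2 .$$
Also $2a\eta^2/\sigma\le2S\eta^2/\sigma\le1/8$, so the terms in $\|d\|^2$ can be dropped. This gives $E_{i+1}\le(1+4a\eta^2/\sigma)E_i$. Consequently,
$$E_m\le\mathrm e^{4S\eta^2/\sigma}E_0\le2E_0=\|u-p\|^2 .$$
The lower bound in (10) completes the proof. □

**Lemma 3.4.** *In Algorithm 3.1, suppose that $\delta(F)\le2^{-9}$ and that every Tseng step, from a point $w$ to a point $\tilde y$, satisfies $\|F\tilde y-Fw\|\le4^J\|\tilde y-w\|$. Then the output satisfies*
$$\|g+y-u_0\|\le\|y-u_0\| .$$

*Proof.* The operator $F_j$ is $4^j$-strongly monotone, and $\delta(F_j)=\delta(F)$ by Lemma 2.2. All steps are regular, since $\lambda\big(4^J+\sum_{s\le J}4^s\big)\le7/24$.

Let $p_j$ be the zero of $F_j+N_C$, and put $R=\|u_0-p_0\|$ and $\theta=1/64$. In the $j$th run, $2^{13}\le4^jS\le2^{14}$. Thus Lemma 3.3 applies with $\sigma=4^j$ and gives
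$$\|u_{j+1}-p_j\|\le\theta\|u_j-p_j\| .$$
For $j\ge1$ we have $4^j(u_j-p_j)\in(F_{j-1}+N_C)p_j$. Monotonicity gives $\langle u_j-p_j,p_j-p_{j-1}\rangle\ge0$, and hence $\|u_j-p_j\|\le\|u_j-p_{j-1}\|$. By induction,
$$\|u_j-p_j\|\le\theta^jR,\qquad\|u_{j+1}-p_j\|\le\theta^{j+1}R,\qquad\|u_{j+1}-u_j\|\le2\theta^jR .$$

Lemma 2.4, applied to the final Tseng step with $p=p_J$, yields
$$\|y-u_{J+1}\|\le2\theta^{J+1}R,\qquad\|v\|\le16\cdot4^J\theta^{J+1}R\le R/4 .$$
Summing the increments gives $\|y-u_s\|\le3\theta^sR$ for $s\le J$. Therefore
$$\|g+y-u_0\|=\Big\|v-\sum_{s=1}^J4^s(y-u_s)\Big\|\le\frac R4+3R\sum_{s\ge1}16^{-s}\le\frac R2 .$$
Finally, $g+y-u_0\in(F_0+N_C)y$, and $F_0+N_C$ is $1$-strongly monotone. Thus $\|y-p_0\|\le R/2$, and so $\|y-u_0\|\ge R/2$. □

Put $\bar L=\max\{L,\ell_0\}$. The estimate $\ell$ is doubled only when $\ell<L$. Hence, after Step 0, we always have
$$\ell\le2\bar L,\qquad\tau_n\ell\ge1.\tag{13}$$

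**Lemma 3.5.** *For each $n$, Step 2 of Algorithm 3.2 ends after at most*
$$K\Big(\sqrt{\tau_n\bar L}+\tau_n\sqrt{\bar L\delta}\Big)$$
*Tseng steps, including those in discarded calls.*

*Proof.* Write $\tau=\tau_n$ and $\Theta=1+\tau\delta$. The operator $F=hB_n-\beta\xi$ satisfies $\delta(F)\le h\Theta$ and
$$\|F\tilde y-Fw\|\le h\big(\tau\|A\tilde y-Aw\|+3\|\tilde y-w\|\big).$$
By Lemma 3.4, case (c) can occur only if $h\Theta>2^{-9}$. Thus $2^{-10}/\Theta\le h\le1$ throughout. By (13) and the choice of $J$, a call costs at most $K(1+\sqrt{h\tau\ell})$ Tseng steps.

The values of $h$ sum to at most $5$ over calls of type (a), and to at most $2$ over calls of type (c). Each such call costs at most
$$Kh\Big(\frac1h+\sqrt{\frac{\tau\bar L}{h}}\Big)\le Kh\Big(\Theta+\sqrt{\tau\bar L\Theta}\Big).$$
By (13) and $\delta\le L$, we have $\Theta\le3\tau\bar L$. These calls therefore cost at most $K\sqrt{\tau\bar L\Theta}$ in total.

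A call of type (b) costs at most $K\sqrt{\tau\ell}$. Over these calls, $\ell$ increases geometrically and is smaller than $L$, so they cost at most $K\sqrt{\tau L}$ in total. The claim follows from $\sqrt\Theta\le1+\sqrt{\tau\delta}$. □

**Lemma 3.6.** *For every $n\ge1$, we have $v_n\in Ay_n+N_C(y_n)$ and*
$$\|x_{n+1}-y_n\|\le\tfrac12\|y_n-x_n\| .\tag{14}$$

*Proof.* Only calls of type (a) change $(y,\xi,t)$. Consider such a call, and put $\xi'=\xi+g/\beta$ and $\Delta=\xi'-\xi$. Since $g\in hB_ny'-\beta\xi+N_C(y')$, we have
$$\frac{\xi'}{t+h}\in B_ny'+N_C(y').$$
Thus $\xi/t\in B_ny+N_C(y)$ whenever $t>0$. Together with Step 3, this proves the assertion about $v_n$.

Since $t/(t+h)=1-\beta$, monotonicity of $B_n+N_C$ gives
$$\langle\Delta,y'-y\rangle\ge\beta\langle\xi',y'-y\rangle .\tag{15}$$
This also holds when $t=0$, because then $\beta=1$ and $\xi=0$.

Define $V=\frac12\|\xi\|^2+\langle\xi,y-x_n\rangle$, and let $V'$ be its value after the update. Square the test in (a), substitute $g=\beta\Delta$, and divide by $2\beta$. Using the definition of $u$ and then (15), we obtain
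$$\begin{aligned}0&\ge\tfrac\beta2\|\Delta\|^2+\langle\Delta,y'-y\rangle+\beta\langle\Delta,y-x_n+\xi\rangle\\&\ge\beta\Big(\tfrac12\|\Delta\|^2+\langle\xi',y'-y\rangle+\langle\Delta,y-x_n+\xi\rangle\Big)=\beta(V'-V).\end{aligned}$$
Initially $V=0$. Hence $V\le0$ throughout, which implies $\|\xi\|\le2\|y-x_n\|$. Since $t\ge4$ in Step 3, (14) follows. □

We can now prove the main theorem. Put
$$D=\max\Big\{\|x_1-x^*\|,\ \frac{\|x^*-f(x^*)\|}{1-k}\Big\},\qquad N_0=1+\Big\lceil\log_2\frac{\bar L}{\ell_0}\Big\rceil.\tag{16}$$

**Theorem 3.7.** *Suppose that (A1)–(A3) hold and that $f$ is a contraction. Then Algorithm 3.2 has the following properties.*

1. *The sequences $\{x_n\}$ and $\{y_n\}$ converge strongly to $x^*=P_{VI(C,A)}f(x^*)$.*
2. *Let $N\ge2N_0$, and let $y_n$, $n\ge0$, be the latest outer iterate available after a total of $N$ Tseng steps. Then*
$$\operatorname{res}(y_n)\le\|v_n\|\le KD\Big(\frac{\bar L}{N^2}+\frac{\sqrt{\bar L\delta}}{N}\Big),$$
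*where $\bar L=\max\{L,\ell_0\}$, $\delta=\delta(A)$, and $K$ is an absolute constant.*

*Proof.* For $n\ge1$, put $g_n=x_n-x_{n+1}=\tau_nv_n+Gy_n$. By (14),
$$\|y_n-x_n\|\le2\|g_n\|,\tag{17}$$
and Lemma 2.4 applies with $(g,y,w)=(g_n,y_n,x_n)$. For every $p\in H$,
$$\tfrac34\|y_n-x_n\|^2+\kappa\|y_n-p\|^2\ge\tfrac\kappa4\|x_n-p\|^2 .$$
Thus (7) gives
$$\|x_{n+1}-p\|^2\le\big(1-\tfrac\kappa4\big)\|x_n-p\|^2+\kappa\|y_n-p\|^2-2\langle g_n,y_n-p\rangle .\tag{18}$$

*Strong convergence.* Let $p_n$ be the zero of $\tau_nA+G+N_C$. We recall the standard argument that $p_n\to x^*$. Monotonicity of $A+N_C$ gives $\langle Gp_n,p_n-x^*\rangle\le0$. Hence
$$\kappa\|p_n-x^*\|^2\le\langle Gx^*,x^*-p_n\rangle,\tag{19}$$
and $\{p_n\}$ is bounded. For every $z\in C$,
$$\langle Az,z-p_n\rangle\ge\langle Ap_n,z-p_n\rangle\ge-\tau_n^{-1}\langle Gp_n,z-p_n\rangle\to0 .$$
By Lemma 2.3, all weak cluster points of $\{p_n\}$ lie in $VI(C,A)$. Then (8) and (19) imply $p_n\to x^*$.

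The operator $\tau_nA+G+N_C$ is $\kappa$-strongly monotone, so $\langle g_n,y_n-p_n\rangle\ge\kappa\|y_n-p_n\|^2$. Taking $p=p_n$ in (18), we obtain
$$\|x_{n+1}-x^*\|\le\sqrt{1-\kappa/4}\,\|x_n-x^*\|+2\|p_n-x^*\| .$$
Therefore $x_n\to x^*$, and (17) gives $y_n\to x^*$.

*The rate.* Put $\rho=\|y_n-x^*\|$. Since $\langle v_n,y_n-x^*\rangle\ge0$ and $\|Gx^*\|\le\kappa D$,
$$2\langle g_n,y_n-x^*\rangle\ge2\kappa\rho^2-2\kappa D\rho\ge\kappa\rho^2-\kappa D^2 .$$
Taking $p=x^*$ in (18) gives
$$\|x_{n+1}-x^*\|^2\le(1-\kappa/4)\|x_n-x^*\|^2+\kappa D^2 .$$
By induction, $\|x_n-x^*\|\le2D$. It follows in turn that $\|g_n\|\le4D$, $\|y_n-x^*\|\le10D$ and $\|Gy_n\|\le21D$. Hence
$$\|v_n\|\le25D/\tau_n .\tag{20}$$
This also holds for $n=0$, because Lemma 2.4 gives $\|v_0\|\le4D/\tau_0$.

Now let $N$ and $n$ be as in statement 2. Step 0 uses at most $N_0\le N/2$ Tseng steps, and iteration $n+1$ is not complete after $N$ steps. Summing the geometric bounds of Lemma 3.5 over iterations $1,\dots,n+1$, we get
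$$N\le K\Big(\sqrt{\tau_n\bar L}+\tau_n\sqrt{\bar L\delta}\Big).$$
One of the two terms in parentheses is at least $N/(2K)$. In either case,
$$\frac1{\tau_n}\le K\Big(\frac{\bar L}{N^2}+\frac{\sqrt{\bar L\delta}}{N}\Big).$$
Together with (20), this proves statement 2. □

**Remark 3.8.** If $\ell_0$ is any nonzero difference quotient $\|Aa-Ab\|/\|a-b\|$, then $\bar L=L$. If $f\equiv x_1$, then $x^*$ is the solution nearest to $x_1$ and $D=\operatorname{dist}(x_1,VI(C,A))$.

The same lemmas give a linear rate for strongly monotone problems.

**Corollary 3.9.** *Suppose that $A$ is $L$-Lipschitz and $\sigma$-strongly monotone, where $\sigma\in(0,L]$ is known, and let $p$ solve (1). Run Steps 1–3 of Algorithm 3.2 with $G=0$, $\tau_n\equiv1/\sigma$ and initial estimate $\ell=\sigma$. For $0<\varepsilon\le1/2$, an iterate with $\|x_n-p\|\le\varepsilon\|x_1-p\|$ is reached within*
$$K\Big(\sqrt{\frac L\sigma}+\frac{\sqrt{L\delta}}{\sigma}\Big)\log\frac1\varepsilon$$
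*Tseng steps.*

*Proof.* Relation (13) holds with $\bar L=L$, and the proofs of Lemmas 3.5 and 3.6 apply unchanged. We have $\langle g_n,y_n-p\rangle\ge\|y_n-p\|^2$. Thus (18), with $\kappa=1$, gives $\|x_{n+1}-p\|^2\le\frac34\|x_n-p\|^2$. Lemma 3.5 bounds the cost of each iteration. □

For saddle problems with equal moduli, this is the bound of [19] without its additional logarithmic factors. It holds here for all strongly monotone Lipschitz operators, and no block structure is used.

## 4 Test problems and optimality

We examine two problems analytically. The first separates Algorithm 3.2 from scheme (2). The second shows that the rate in Theorem 3.7 cannot be improved.

**Problem 1.** Let $H=C=\mathbb R$, $Ax=x$ and $f\equiv1$. Then $\delta=0$, so Theorem 3.7 gives the residual $O(N^{-2})$.

Run (2) with an initial step $\lambda\le\mu$ and any parameters satisfying (3). The step stays constant, $y_n=(1-\lambda)w_n$, and
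$$x_{n+1}=\beta_n+(1-\beta_n)(1-\lambda+\lambda^2)w_n .$$
By (3), for large $n$,
$$\beta_n\le|w_n|+|w_{n+1}|+\tfrac12\beta_{n+1}.$$
Since $\sum\beta_n=\infty$, we get $\sum\operatorname{res}(y_n)=(1-\lambda)\sum|w_n|=\infty$. Hence no admissible inertia gives (2) the rate $O(n^{-s})$ for any $s>1$.

**Problem 2.** We consider unconstrained affine problems whose spectrum lies in
$$\Omega=[0,L]\cup[-\mathrm i\delta,\mathrm i\delta]\subset\mathbb C,\qquad 0\le\delta\le L .$$
The reduction of such lower bounds to polynomials goes back to Nemirovsky [26]. For randomized methods we use the idea of comparison with block Krylov spaces, as in [27].

**Lemma 4.1.** *Let $n\ge1$ and $\rho=\max\{L/(4n^2),\ \sqrt{L\delta}/(6n)\}$. There are points $\zeta_1,\dots,\zeta_r\in\Omega$ and weights $\nu_j\ge0$ with $\sum_j\nu_j=1$ such that*
$$\Big(\sum_j\nu_j|q(\zeta_j)|^2\Big)^{1/2}\ge\frac{\rho}{2\mathrm e}\,|q'(0)|$$
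*for every complex polynomial $q$ of degree at most $n$.*

*Proof.* Suppose that $|q|\le1$ on $\Omega$. In Lemma 2.5 we have $1+s^2/2\le\cosh s\le1+2|\zeta|/L$. Hence
$$|q(\zeta)|\le\exp\big(2n\sqrt{|\zeta|/L}\big)\qquad(\zeta\in\mathbb C).\tag{21}$$

If $\delta>0$, put $a=2n\sqrt{\delta/L}$ and consider the two functions
$$q(\pm\delta\omega)\exp\big(-a(2\omega-\omega^2)\big)$$
on the half-disc $|\omega|\le1$, $\operatorname{Re}\omega\ge0$. On its diameter, $|q(\pm\delta\omega)|\le1$ and $\operatorname{Re}(2\omega-\omega^2)\ge0$. On its arc, $|q(\pm\delta\omega)|\le\mathrm e^a$ by (21), and
$$\operatorname{Re}(2\omega-\omega^2)=1+2x(1-x)\ge1,\qquad x=\operatorname{Re}\omega .$$
By the maximum principle, both functions have modulus at most $1$. Therefore, for $|\zeta|\le\delta$,
$$|q(\zeta)|\le\exp(3a|\zeta|/\delta)=\exp\big(6n|\zeta|/\sqrt{L\delta}\big).\tag{22}$$
For $|\zeta|\ge\delta$, (22) follows from (21).

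By (21) and (22), $|q|\le\mathrm e$ on the circle $|\zeta|=\rho$. Cauchy's estimate and scaling give
$$|q'(0)|\le(\mathrm e/\rho)\max_\Omega|q|$$
for every $q$ of degree at most $n$.

The polynomials of degree at most $n$ that are bounded by $1$ on $\Omega$ are equicontinuous there. Thus a sufficiently fine finite net $\{\zeta_j\}\subset\Omega$ satisfies $\max_\Omega|q|\le2\max_j|q(\zeta_j)|$ for every $q$ of degree at most $n$. By the Hahn–Banach theorem, there are coefficients $c_j$, independent of $q$, with
$$q'(0)=\sum_jc_jq(\zeta_j),\qquad 0<\sum_j|c_j|\le2\mathrm e/\rho .$$
Take $\nu_j=|c_j|/\sum_i|c_i|$ and apply the Cauchy–Schwarz inequality. □

A *method with $N$ evaluations* chooses points $s_1,\dots,s_{N+1}$. Each $s_i$ is a measurable function of a random seed and of the operator values at $s_1,\dots,s_{i-1}$. Its output is $s_{N+1}$. The method may know $L$, $\delta$ and $D$.

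**Theorem 4.2.** *Let $L,D>0$, $0\le\delta\le L$ and $N\ge1$. There is a dimension $d$ with the following property. For every method with $N$ evaluations on $H=C=\mathbb R^d$, there is an affine, monotone, $L$-Lipschitz operator $A$, with $\delta(A)\le\delta$ and a zero of norm $D$, such that*
$$\|As_{N+1}\|\ge\frac{D}{400}\Big(\frac L{N^2}+\frac{\sqrt{L\delta}}{N}\Big)$$
*with probability at least $9/10$.*

*Proof.* Apply Lemma 4.1 with $n=N+1$, and put $M=14r(N+1)$. Regard $H=(\mathbb C^M)^r$ as a real Euclidean space. With $e_1$ the first basis vector of $\mathbb C^M$, define
$$Q(b_1,\dots,b_r)=(\zeta_1b_1,\dots,\zeta_rb_r),\qquad\bar x=D(\sqrt{\nu_1}e_1,\dots,\sqrt{\nu_r}e_1),\qquad A_0x=Q(x-\bar x).$$
For an orthogonal map $U$, let $A_U=UA_0U^*$. We have $\operatorname{Re}\zeta_j\ge0$, $|\zeta_j|\le L$ and $|\operatorname{Im}\zeta_j|\le\delta$. By Lemma 2.2, $A_U$ belongs to the required class, and it vanishes at $U\bar x$.

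Fix the seed, choose $U$ according to Haar measure, and run the method on $A_U$. Let $W_i$ be the real span of the vectors $U^*s_j$ and $A_0U^*s_j$ with $j\le i$, so that $W_0=\{0\}$. We construct independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{N+1}$ in $H$ such that
$$U^*s_{i+1}\in W_i+\mathbb R\gamma_{i+1}\qquad(0\le i\le N).\tag{23}$$

Reveal successively $U^*s_1,\ A_Us_1,\ U^*s_2,\ A_Us_2,\dots$. Each item is the value of $U^*$ or $U$ at a vector determined by the earlier items. By invariance of Haar measure, conditionally on the first $2i$ items, $U$ is uniform among the orthogonal maps with the revealed restriction to $W_i$. Thus the component of $U^*s_{i+1}$ orthogonal to $W_i$ has a determined length. If it is nonzero, its direction is uniform in $W_i^\perp$.

Multiply this direction by an independent chi variable with $\dim W_i^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $W_i$. The result $\gamma_{i+1}$ is standard Gaussian, is independent of the past, and satisfies (23). If the component is zero, take an independent standard Gaussian vector. The auxiliary randomness does not change the conditional law of $U$.

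Let $Z_j\subset\mathbb C^M$ be the complex span of the $j$th components of $\gamma_1,\dots,\gamma_{N+1}$. The space $Z=Z_1\times\dots\times Z_r$ is invariant under $Q$. Put $\mathcal K_0=\{0\}$ and $\mathcal K_i=\operatorname{span}_{\mathbb R}\{Q\bar x,\dots,Q^i\bar x\}$. Induction using (23) gives
$$W_i\subset\mathcal K_i+Z,\qquad U^*s_{i+1}\in\mathcal K_i+Z .$$
Consequently,
$$A_0U^*s_{N+1}\in-q(Q)\bar x+Z\tag{24}$$
for some polynomial $q$ of degree at most $N+1$ with $q'(0)=1$.

By symmetry of the coordinates, $\mathbb E\|P_{Z_j}e_1\|^2\le(N+1)/M$. Markov's inequality and a union bound show that, with probability at least
$$1-\frac{4r(N+1)}{3M}\ge\frac9{10},$$
we have $\operatorname{dist}(e_1,Z_j)\ge1/2$ for all $j$. On this event, (24) and Lemma 4.1 give
$$\|A_Us_{N+1}\|\ge\frac D2\Big(\sum_j\nu_j|q(\zeta_j)|^2\Big)^{1/2}\ge\frac{D\rho}{4\mathrm e}.$$
Since $n\le2N$,
$$\rho\ge\max\Big\{\frac{L}{16N^2},\frac{\sqrt{L\delta}}{12N}\Big\}\ge\frac1{28}\Big(\frac L{N^2}+\frac{\sqrt{L\delta}}N\Big).$$
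As $112\,\mathrm e<400$, the asserted inequality holds on this event. This is true for every seed. By Fubini's theorem, some fixed $U$ gives the inequality with probability at least $9/10$ over the seed. □

For $x_1=0$ and $f\equiv0$, the quantity $D$ in (16) is the least norm of a solution. Each Tseng step uses two values of $A$. Hence, when $\ell_0\le L$ and $N\ge2N_0$, Theorems 3.7 and 4.2 match up to an absolute constant.

## 5 Conclusion

Under the assumptions on the problem made in [1, Theorem 3.7], strong convergence to the viscosity solution can be combined with the residual bound (4), without knowledge of $L$ or $\delta$. For every $\delta$, this is the optimal dimension-free order for methods that use only operator values.

The convergence statement concerns the outer iterates of Algorithm 3.2. Its absolute constants are large and have not been optimized, and we make no claim about practical speed. The half-space variant in [1] is not treated here.
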